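# A CARATHÉODORY BOUND FOR MINIMAX THEOREMS ON INTERVAL SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Von Neumann's minimax theorem provides optimal mixed strategies. A classical complement says that little mixing is needed.

THEOREM A (Shapley–Snow [18]). *In a matrix game with $n$ columns, the row player has an optimal strategy which is a mixture of at most $n$ rows.*

Bohnenblust, Karlin and Shapley [4] obtained a corresponding result for convex payoffs. Bounds of this kind come from linear algebra or from the theorems of Carathéodory and Helly.

The minimax theorem itself needs no linear structure. Building on Wu [23], Tuy [22] and Stachó [21], Kindler and Trost proved it for *interval spaces*, in which the segment between two points is replaced by an arbitrary connected set containing them.

THEOREM B (Kindler–Trost [14; Corollary 5.2]). *Let $X$ and $Y$ be interval spaces and $a:X\times Y\to\overline{\mathbf R}$. Let every $a(\cdot,y)$ be quasiconcave and upper semicontinuous, and let every $a(x,\cdot)$ be quasiconvex and lower semicontinuous on each interval. Then for every nonvoid finite $B\subset Y$,*

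$$\sup_{x\in X}\min_{y\in B}a(x,y)\ \ge\ \inf_{y\in Y}\sup_{x\in X}a(x,y).$$

In an interval space, mixing the strategies of a set $S$ means passing to its convex hull $\operatorname{co}S$. So one may ask *how many strategies have to be mixed against $n$ strategies of the opponent*. The usual induction doubles the number at each step and gives $2^{n-1}$ (Proposition 3.3). The classical route to a better bound is closed. Convex sets need not be contractible, the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma fails, and Helly and Carathéodory numbers can be arbitrarily large (Examples 2.2.1 and 5.4.2). We show that the classical bound holds nevertheless.

THEOREM C. *Under the assumptions of Theorem B, let $A\subset X$ be nonvoid and finite, and let $B\subset Y$ have $n\ge1$ elements. Then there is an $S\subset A$ with $1\le|S|\le n$ and*

$$\sup_{x\in\operatorname{co}S}\ \min_{y\in B}a(x,y)\ \ge\ \inf_{y\in\operatorname{co}B}\ \max_{x\in A}a(x,y).$$

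The bound $n$ is best possible. We prove a colourful version in the sense of Bárány [2] (Theorem 5.1), and deduce it from a version with a matroid constraint (Theorem 4.3). If the payoff is both quasiconcave and quasiconvex in each variable, we obtain interval space forms of Theorem A, of Helly's theorem, and of Kaplansky's theorem [13] that completely mixed games are square (Corollary 5.3). The bound extends to infinite $A$ for such payoffs, and also for compact $Y$ with $a$ lower semicontinuous on $Y$. For infinite $A$ in general we leave the question open.

Later minimax theorems based on connectedness, such as [6], [15], [19] and the geodesic version [24], do not, as far as we know, bound the number of strategies to be mixed. The nonlinear Helly and Carathéodory theorems known to us assume more structure: a convexity with the fixed point property [11], contractible convex sets and finite dimension [10], Leray complexes [12], oriented matroids [8], or bounded combinatorial invariants of the convexity [5]. Here only connectedness is assumed.

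The proof shows that connectedness produces contractible complexes, once for each player (Lemmas 4.1 and 4.2). These take the place of the missing contractibility of convex sets. Brouwer's theorem, which Wu had removed from the minimax theorem, can then be applied again.

## 2. Preliminaries

**2.1. Interval spaces.** Following [14], an *interval space* is a topological space $Y$ in which a connected set $\langle s,t\rangle\supset\{s,t\}$ is given for every ordered pair of points. We assume no separation axiom, no symmetry, and no continuous dependence on $s$ and $t$.

A set is *convex* if it contains $\langle s,t\rangle$ whenever it contains $s$ and $t$. Nonvoid convex sets are connected and are again interval spaces. We write $\operatorname{co}G$ for the smallest convex set containing $G$, and $\overline{\operatorname{co}}\,G$ for the smallest closed convex set containing $G$. The latter may be larger than the closure of the former.

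A function $f:Y\to\overline{\mathbf R}$ is *quasiconvex* if $f(z)\le\max\{f(s),f(t)\}$ for all $z\in\langle s,t\rangle$. In this case $f$ has the same supremum on $G$ and on $\operatorname{co}G$. It is *quasiconcave* if $-f$ is quasiconvex, and *quasiaffine* if it has both properties.

REMARK 2.1. The sets which meet every interval in a relatively closed set are the closed sets of a finer topology on $Y$. This topology induces the original one on each interval, so it gives an interval space with the same convex sets. A function which was semicontinuous on each interval becomes semicontinuous on $Y$.

EXAMPLE 2.2. A geodesic metric space becomes an interval space if one geodesic is selected, in any way, for each pair of points.

EXAMPLE 2.2.1. Take a circle, with shortest arcs as intervals. Let $y_1,y_2,y_3$ be equidistant, and let $K_i$ be the closed third of the circle centred at $y_i$. Then $\operatorname{co}\{y_i:i\in I\}\subset\bigcup_{i\in I}K_i$ for every $I$, but $K_1\cap K_2\cap K_3=\emptyset$. So the KKM lemma fails.

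**2.2. Complexes.** A *simplicial complex* is a system of finite sets which is closed under taking subsets. We identify it with its geometric realization in the weak topology. It is a *cone with apex $y$* if it contains $\emptyset$ and contains $T\cup\{y\}$ along with each $T$. Cones are contractible. As usual, $(-1)$-connected means nonvoid.

We use the following standard facts [3], [7].

(F1) If two contractible subcomplexes of a CW complex have contractible intersection, their union is contractible. Attaching a cone along a contractible subcomplex is a homotopy equivalence.

(F2) The independent sets of a finite matroid of rank $r$ form an $(r-2)$-connected complex.

(F3) A continuous self-map of a simplex which maps every face into itself is surjective.

Let $\mathcal T$ be a finite triangulation of a simplex $\Delta$. A *carrier* assigns to every $\sigma\in\mathcal T$ a subset $Z_\sigma$ of a fixed topological space, with $Z_\rho\subset Z_\sigma$ for $\rho\subset\sigma$. A continuous map $f$ on $\Delta$ is *carried* by it if $f(\sigma)\subset Z_\sigma$ for all $\sigma$. The next lemma is also standard.

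LEMMA 2.3. a) *If every $Z_\sigma$ is $(\dim\sigma-1)$-connected, then some map is carried by $(Z_\sigma)$.*

b) *Let $(Z'_\sigma)$ be a second carrier such that $Z'_\sigma\subset Z_\sigma$ and all these inclusions are weak homotopy equivalences. If some map is carried by $(Z_\sigma)$, then some map is carried by $(Z'_\sigma)$.*

PROOF. a) Extend over one skeleton after the other.

b) Let $f$ be carried by $(Z_\sigma)$. We construct, skeleton by skeleton, a homotopy $H$ starting at $f$ with $H(\sigma\times[0,1])\subset Z_\sigma$ and $H(\sigma\times\{1\})\subset Z'_\sigma$. When $\sigma$ is reached, $H$ is already given on the ball $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. It maps this ball into $Z_\sigma$ and its boundary into $Z'_\sigma$. Since the inclusion is a weak equivalence, this map can be deformed into $Z'_\sigma$ relative to the boundary. The deformation gives the extension to $\sigma\times[0,1]$. ∎

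## 3. The complex of a game

Let $\Gamma=(X,Y,a)$ be a game, so that Player 1 chooses $x\in X$, Player 2 chooses $y\in Y$, and Player 1 receives $a(x,y)\in\overline{\mathbf R}$. For nonvoid $C\subset X$ and $T\subset Y$ put

$$a_*(C,T)=\sup_{x\in C}\inf_{y\in T}a(x,y),\qquad a^*(C,T)=\inf_{y\in T}\sup_{x\in C}a(x,y),$$

and let $a_*=a_*(X,Y)$ and $a^*=a^*(X,Y)$. For real $\beta$ we use the level sets

$$X_\beta(T)=\{x:a(x,y)\ge\beta\text{ for all }y\in T\},\qquad Y_\beta(x)=\{y:a(x,y)\le\beta\}.$$

In Sections 3 and 4 the game is *quasiconvex*. By this we mean that $X$ is a topological space, $Y$ is an interval space, and every $a(x,\cdot)$ is quasiconvex and lower semicontinuous. Thus the sets $Y_\beta(x)$ are closed and convex.

Fix a real number $\alpha$. We say that $x$ *beats* $y$ if $a(x,y)>\alpha$, and that $x$ beats a set if it beats each of its members. Suppose that Player 1 has a stock $A$ of strategies, and that every $y$ is beaten by one of them. Player 2 announces a finite set $B$ from which he will choose. Player 1 then needs one strategy beating all of $B$, and he wants to mix it from few members of $A$.

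For nonvoid $C\subset X$ and any $G\subset Y$, let

$$N(C,G)=\{T\subset G:\ T\text{ is finite and some }x\in C\text{ beats }T\},\qquad N(C)=N(C,Y).$$

This is a simplicial complex, and it increases with $C$ and with $G$. We call $C$ *admissible* if, for all real $\beta>\alpha$ and all nonvoid finite $T\subset Y$, the set $C\cap X_\beta(T)$ is closed in $C$ and is connected or void.

REMARK 3.1. If $X$ is an interval space and every $a(\cdot,y)$ is quasiconcave and upper semicontinuous, then every nonvoid convex subset of $X$ is admissible.

The following lemma restates the basic connectedness step of the topological minimax theorems (compare [14; Lemma 4.1]).

LEMMA 3.2. *Let $C$ be admissible, $z\in\langle y_1,y_2\rangle$, and $z\in T\in N(C)$.*

a) *At least one of $T\cup\{y_1\}$ and $T\cup\{y_2\}$ belongs to $N(C)$.*

b) *If both do, then $T\cup\{y_1,y_2\}\in N(C)$.*

PROOF. a) A strategy which beats $z$ beats $y_1$ or $y_2$.

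b) Choose $\beta>\alpha$ such that both sets $C\cap X_\beta(T\cup\{y_i\})$ are nonvoid. They are closed in $C$. By quasiconvexity their union is the connected set $C\cap X_\beta(T)$. Hence they meet. ∎

Keeping count in the known proofs gives the following bound.

PROPOSITION 3.3. *In the situation of Remark 3.1, let $A\subset X$ be any set such that every $y\in Y$ is beaten by a member of $A$. If $B\subset Y$ has at most $n$ elements, $n\ge1$, then $B\in N(\operatorname{co}S)$ for some $S\subset A$ with $|S|\le2^{n-1}$.*

PROOF. The case $n=1$ is clear. Let $B=B'\cup\{y_1,y_2\}$ with $|B'|\le n-2$. Let $W_i$ consist of all $z\in\langle y_1,y_2\rangle$ such that $B'\cup\{z,y_i\}\in N(\operatorname{co}S_i)$ for some $S_i\subset A$ with $|S_i|\le 2^{n-2}$.

The sets $W_i$ are relatively open. By the induction hypothesis and Lemma 3.2 a), they cover the interval and $y_i\in W_i$. So they have a common point $z$. Now apply Lemma 3.2 b) with $C=\operatorname{co}(S_1\cup S_2)$ and $T=B'\cup\{z\}$. ∎

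## 4. Quasiconvex games

The first lemma says that passing to the closed convex hull does not change the homotopy type of the complex of a game.

LEMMA 4.1. *Let $C$ be admissible and $G\subset Y$. Then the inclusion*

$$N(C,G)\subset N(C,\overline{\operatorname{co}}\,G)$$

*is a weak homotopy equivalence. In particular, if $G\ne\emptyset$ and some $x\in C$ beats $G$, then $N(C,\overline{\operatorname{co}}\,G)$ is contractible.*

PROOF. Consider the sets $H$ with $G\subset H\subset\overline{\operatorname{co}}\,G$ for which $N(C,G)\subset N(C,H)$ is a weak equivalence. This system contains $G$. It is closed under unions of chains, because compact sets lie in finite subcomplexes. Let $H$ be a maximal member. We have to show that $H$ is closed and convex.

Otherwise there is a point $z\in\overline{\operatorname{co}}\,G\setminus H$ which lies in the closure of $H$, or in an interval $\langle y_1,y_2\rangle$ with $y_1,y_2\in H$. If $\{z\}\notin N(C)$, adding $z$ to $H$ does not change the complex, contrary to maximality. So $\{z\}\in N(C)$. Then $N(C,H\cup\{z\})$ arises from $N(C,H)$ by attaching a cone along

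$$L=\{T\subset H:\ T\cup\{z\}\in N(C)\},$$

and $\emptyset\in L$. We show that $L$ is contractible. By (F1), this again contradicts maximality.

1. Let $z$ lie in the closure of $H$, and let $L'\ni\emptyset$ be a finite subcomplex of $L$. For each $T\in L'$ choose $x_T\in C$ beating $T\cup\{z\}$. The points beaten by all the $x_T$ form an open neighbourhood of $z$, which contains some $y\in H$. Then $T\cup\{y\}\in L$ for all $T\in L'$. Thus every finite subcomplex of $L$ lies in a cone within $L$. So $L$ is nonvoid and has trivial homotopy groups, and hence is contractible.

2. Let $z\in\langle y_1,y_2\rangle$, and put $L_i=\{T\in L:T\cup\{y_i\}\in L\}$. Lemma 3.2, applied to the sets $T\cup\{z\}$, gives

$$L=L_1\cup L_2,\qquad L_1\cap L_2=\{T\in L:\ T\cup\{y_1,y_2\}\in L\}.$$

If one $L_i$ has no member, then $L$ equals the other, which is a cone. Otherwise both contain $\emptyset$. Then $L_1$, $L_2$ and $L_1\cap L_2$ are cones, and $L$ is contractible by (F1).

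For the last assertion, observe that in this case $N(C,G)$ consists of all finite subsets of $G$, and so is a cone. ∎

We now turn to the connectedness of $Y$. Let $F_1,\dots,F_m$ be closed convex subsets of $Y$. For a closed convex set $D$, possibly void, define

$$\varphi_p(D,0)=D\cap F_p,\qquad \varphi_p(D,1)=\overline{\operatorname{co}}\,(D\setminus F_p),$$

$$\varphi_p(D,s)=\varphi_p(D,0)\cap\varphi_p(D,1)\quad\text{for }0<s<1.$$

These are closed convex subsets of $D$, and they increase with $D$.

For $u\in[0,1]^m$, let $D(u)$ be obtained from $D$ by applying $\varphi_1(\cdot,u_1),\dots,\varphi_m(\cdot,u_m)$, in this order. For $S\subset\{1,\dots,m\}$, let $D^S$ be obtained from $D$ by applying the operations $\varphi_p(\cdot,1)$, $p\in S$, in increasing order of $p$. The following properties are immediate.

(1) If $D\subset E$ and $S\supset S'$, then $D(u)\subset E(u)$ and $D^S\subset E^{S'}$.

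(2) If $u_p>0$ for all $p\in S$, then $D(u)\subset D^S$.

(3) If $u_p<1$, then $D(u)\subset F_p$.

(4) If $q$ is the largest member of $S$, then $D^S=\overline{\operatorname{co}}\,G$ for a set $G$ disjoint from $F_q$.

The passage from connectedness to a contractible cube complex in the next lemma has a precedent in the theory of lopsided sets [16], [1].

LEMMA 4.2. *For every nonvoid closed convex set $D$,*

$$Q(D)=\{u\in[0,1]^m:\ D(u)\ne\emptyset\}$$

*is a contractible union of closed faces of the cube.*

PROOF. The set $D(u)$ depends only on the open face containing $u$. It can only grow when a coordinate in $(0,1)$ is replaced by $0$ or $1$. So $Q(D)$ is a union of closed faces.

We proceed by induction on $m$. For $m=0$ the cube is a point. For $m\ge1$, let $Q'$ denote the construction belonging to $F_2,\dots,F_m$. Put $E_0=\varphi_1(D,0)$ and $E_1=\varphi_1(D,1)$. Then $D=E_0\cup E_1$ and

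$$Q(D)=\big(\{0\}\times Q'(E_0)\big)\cup\big([0,1]\times Q'(E_0\cap E_1)\big)\cup\big(\{1\}\times Q'(E_1)\big).$$

If $E_0$ or $E_1$ is void, this is a copy of $Q'(D)$. Otherwise the closed sets $E_0$ and $E_1$ meet, since $D$ is connected. Then all three pieces are contractible by induction. The outer pieces are disjoint, and each meets the middle piece in a copy of $Q'(E_0\cap E_1)$. Apply (F1) twice. ∎

The two lemmas combine to give the main theorem. Mapping a simplex along contractible carriers is a method familiar from generalized convexity [9]. The matroid constraint follows [12] and [8], and Step 2 below is in the manner of the matroid KKM theorems [17], [20].

THEOREM 4.3. *Let $\Gamma$ be a quasiconvex game, $\alpha\in\mathbf R$, and let $B\subset Y$ have $n\ge1$ elements. Let $x_1,\dots,x_m\in X$, and let $\mathcal M$ be a matroid on $\{1,\dots,m\}$. For every nonvoid independent set $S$ let $C_S\subset X$ be given. Assume the following.*

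(a) *Every $C_S$ is admissible.*

(b) *$x_p\in C_S\subset C_{S'}$ whenever $p\in S\subset S'$ and $S'$ is independent.*

(c) *For every $y\in Y$, the set $\{p:a(x_p,y)>\alpha\}$ has rank at least $n$.*

*Then there are a nonvoid independent set $S$ with $|S|\le n$ and an $x\in C_S$ such that $a(x,y)>\alpha$ for all $y\in B$.*

PROOF. We use the preceding constructions with $F_p=Y_\alpha(x_p)$. Let $\Delta$ be the abstract $(n-1)$-simplex with vertex set $B$. For nonvoid $I\subset B$, let $\Delta_I$ be the corresponding face, and put $D_I=\overline{\operatorname{co}}\,I\subset Y$.

1. *A map into the cube.* By (1) and Lemma 4.2, the sets $Q(D_I)$ form a carrier with contractible values. Lemma 2.3 a) gives a continuous map $u:\Delta\to[0,1]^m$ with

$$D_I(u(t))\ne\emptyset\qquad\text{for all } I \text{ and all } t\in\Delta_I. \tag{5}$$

Given $t\in\Delta$, take $y\in D_B(u(t))$. If $x_p$ beats $y$, then $y\notin F_p$, so $u_p(t)=1$ by (3). Hence, by (c), the set $\{p:u_p(t)=1\}$ has rank at least $n$.

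2. *A labelled triangulation.* Choose a triangulation $\mathcal T_0$ of $\Delta$ so fine that every $u_p$ has oscillation less than $1$ on each simplex. For $\rho\in\mathcal T_0$ put

$$R_\rho=\{p:\ u_p(t)=1\text{ for some }t\in\rho\}.$$

Then $u_p>0$ throughout $\rho$ for every $p\in R_\rho$. The sets $R_\rho$ increase with $\rho$ and have rank at least $n$. By (F2), the independent subsets of $R_\rho$ form an $(n-2)$-connected complex. So Lemma 2.3 a) gives a map $h$ from $\Delta$ to the complex of independent sets which is carried by these subcomplexes.

Let $\pi$ be a simplicial approximation of $h$, defined on a subdivision $\mathcal T$ of $\mathcal T_0$. For a vertex $v$ of $\mathcal T$, the label $\pi(v)$ is a vertex of the smallest simplex containing $h(v)$. Thus $\pi(v)\in R_\rho$ whenever $v\in\rho$.

For $\sigma\in\mathcal T$, let $S(\sigma)$ be the set of labels of the vertices of $\sigma$, and let $I(\sigma)$ be the smallest $I$ with $\sigma\subset\Delta_I$. Both sets increase with $\sigma$. The set $S(\sigma)$ is nonvoid and independent, and has at most $n$ elements. Since $\sigma$ lies in some $\rho\in\mathcal T_0$, we have $u_p>0$ on $\sigma$ for all $p\in S(\sigma)$. So (5) and (2) yield

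$$D_{I(\sigma)}^{S(\sigma)}\ne\emptyset\qquad\text{for all }\sigma\in\mathcal T. \tag{6}$$

3. *A map into the complex of the game.* The simplices of the barycentric subdivision of $\mathcal T$ correspond to chains $\sigma_0\subset\dots\subset\sigma_k$ in $\mathcal T$. To such a chain assign the complex

$$N\big(C_{S(\sigma_k)},\ D_{I(\sigma_k)}^{S(\sigma_0)}\big).$$

Passing to a subchain can only decrease the top member and increase the bottom member. By (b) and (1), the assignment is therefore a carrier.

Its values are contractible. Indeed, the set $D_{I(\sigma_k)}^{S(\sigma_0)}$ is nonvoid by (1) and (6). By (4), it equals $\overline{\operatorname{co}}\,G$ for a set $G$ which is beaten by $x_q$, where $q=\max S(\sigma_0)$. This $G$ is nonvoid, and $x_q\in C_{S(\sigma_k)}$. So Lemma 4.1 applies.

Let $f$ be a map carried by this carrier. Every $\sigma\in\mathcal T$ is the union of the simplices belonging to chains with $\sigma_k\subset\sigma$. Hence

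$$f(\sigma)\subset N\big(C_{S(\sigma)},D_{I(\sigma)}\big)\qquad\text{for all }\sigma\in\mathcal T.$$

4. *Return to $B$.* By Lemma 4.1, the inclusions

$$N\big(C_{S(\sigma)},I(\sigma)\big)\subset N\big(C_{S(\sigma)},D_{I(\sigma)}\big)$$

are weak equivalences, and both sides increase with $\sigma$. Lemma 2.3 b) gives a continuous map $g$ with

$$g(\sigma)\subset N\big(C_{S(\sigma)},I(\sigma)\big)\subset\Delta_{I(\sigma)}\qquad\text{for all }\sigma\in\mathcal T.$$

Thus $g$ maps $\Delta$ into itself and every face into itself. By (F3), some $g(\sigma)$ contains the barycentre of $\Delta$. For this $\sigma$, the whole set $B$ belongs to $N(C_{S(\sigma)})$, as asserted. ∎

## 5. Quasiconcave–quasiconvex games

From now on both players choose from interval spaces, and the sets $C_S$ are convex hulls.

THEOREM 5.1. *Let $X$ and $Y$ be interval spaces such that*

(a) *every $a(\cdot,y)$ is quasiconcave, and upper semicontinuous on each interval of $X$;*

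(b) *every $a(x,\cdot)$ is quasiconvex, and lower semicontinuous on each interval of $Y$.*

*Let $B\subset Y$ have $n\ge1$ elements, let $A_1,\dots,A_n\subset X$ be nonvoid and finite, and let $\alpha\in\mathbf R$. Suppose that $\max_{x\in A_i}a(x,y)>\alpha$ for all $i$ and all $y\in\operatorname{co}B$. Then there are $s_i\in A_i$ and $x\in\operatorname{co}\{s_1,\dots,s_n\}$ with $a(x,y)>\alpha$ for all $y\in B$.*

*Consequently, for any such $B$ and $A_1,\dots,A_n$,*

$$\max_{s_1\in A_1,\dots,s_n\in A_n}a_*(\operatorname{co}\{s_1,\dots,s_n\},B)\ \ge\ \min_{1\le i\le n}a^*(A_i,\operatorname{co}B). \tag{7}$$

PROOF. Replace $Y$ by $\operatorname{co}B$ and refine both topologies as in Remark 2.1. List the members of $A_1,\dots,A_n$ in $n$ consecutive blocks as $x_1,\dots,x_m$, allowing repetitions. Call a set of indices independent if it meets each block at most once, and put $C_S=\operatorname{co}\{x_p:p\in S\}$. By Remark 3.1, Theorem 4.3 applies. Extend the resulting set $S$ so that it meets every block.

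The first assertion applies to every real $\alpha$ below the right side of (7). Since there are only finitely many choices of $(s_1,\dots,s_n)$, inequality (7) follows. ∎

Theorem C is the case $A_1=\dots=A_n=A$ of (7).

COROLLARY 5.2. *Assume 5.1 (a) and (b). Let $Y$ be compact, and let every $a(x,\cdot)$ be lower semicontinuous on $Y$. Then for every nonvoid $A\subset X$ and every $B\subset Y$ with $n\ge1$ elements,*

$$\sup\{a_*(\operatorname{co}S,B):\ S\subset A,\ 1\le|S|\le n\}\ \ge\ a^*(A,Y).$$

PROOF. For real $\alpha<a^*(A,Y)$, the open sets $\{a(x,\cdot)>\alpha\}$, $x\in A$, cover $Y$. Apply Theorem 5.1 to a finite subcover. ∎

In an ordinary mixed extension, the payoff of a mixture lies between the payoffs of its components. With this additional property, Player 1 is protected against all of $\operatorname{co}B$, and no compactness is needed.

COROLLARY 5.3. *Assume 5.1 (a) and (b), and let $a$ be quasiaffine in each variable. Let $X=\operatorname{co}A$ and $Y=\operatorname{co}B$, where $B$ has $n\ge1$ elements and $A$ is any nonvoid set.*

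a) *We have*

$$a_*=a^*=\sup\{a_*(\operatorname{co}S,Y):\ S\subset A,\ 1\le|S|\le n\}.$$

b) *Finitely many sets $Y_\alpha(x_1),\dots,Y_\alpha(x_m)$ have a common point as soon as any $n$ or fewer of them have one.*

c) *Let $A$ be finite. Suppose that $a_*(\operatorname{co}S,Y)<a_*$ and $a^*(X,\operatorname{co}T)>a^*$ for all nonvoid proper subsets $S\subset A$ and $T\subset B$. Then $|A|=|B|$.*

PROOF. For nonvoid $S\subset X$, the quasiaffine property gives

$$\inf_{y\in Y}a(x,y)=\min_{y\in B}a(x,y),\qquad \sup_{x\in\operatorname{co}S}a(x,y)=\sup_{x\in S}a(x,y).$$

Hence, at any level $\alpha$:

(8) If a member of $\operatorname{co}S$ beats $B$, then $a_*(\operatorname{co}S,Y)>\alpha$, and every $y\in Y$ is beaten by a member of $S$.

a) Let $\alpha<a^*=a^*(A,Y)$ be real. By Remark 2.1, Proposition 3.3 and (8), there is a finite $A'\subset A$ such that every $y$ is beaten by a member of $A'$. Theorem 5.1 and (8) give $S\subset A'$ with $|S|\le n$ and $a_*(\operatorname{co}S,Y)>\alpha$. Since always $a_*(\operatorname{co}S,Y)\le a_*\le a^*$, the assertion follows.

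b) If the sets have no common point, every $y$ is beaten by some $x_p$. By Theorem 5.1 and (8), at most $n$ of the $x_p$ already have this property.

c) For finite $A$ the supremum in a) is attained, so $|A|\le|B|$. The assumptions are preserved when the players are interchanged and $a$ is replaced by $-a$. So also $|B|\le|A|$. ∎

For simplexes with their usual segments and a bilinear payoff, part a) contains Theorem A, and part c) is Kaplansky's theorem.

The following examples mark the limits of these results. In both, the spaces are compact and metric and the payoff is continuous.

EXAMPLE 5.4. Let $m\ge3$, $X=\{x\in[0,1]^m:\max_px_p=1\}$, and

$$a(x,y)=\max_p\min\{x_p,y_p\}.$$

Write $x\vee x'$ for the coordinatewise maximum. Let $\langle x,x'\rangle$ be the union of the straight segments from $x$ and from $x'$ to $x\vee x'$. Then $a$ is quasiaffine in $x$.

For $2\le k\le m$, let $Y$ consist of the points of $X$ with at most $k$ nonzero coordinates. In $Y$ put $\langle y,y\rangle=\{y\}$ and

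$$\langle y,y'\rangle=\{z\in Y:\ z\le y\vee y'\}\qquad(y\ne y').$$

This set is connected. Each of its points is joined within it to a unit vector $e_p$, and two such unit vectors are joined through $e_p+e_q$. Since $a(x,y\vee y')=\max\{a(x,y),a(x,y')\}$ and $a$ increases with $y$, the payoff is quasiconvex in $y$.

Let $A=\{e_1,\dots,e_m\}$. Then $a^*(A,Y)=1$. If $S\subset A$ omits $e_q$, then $x_q=0$ on $\operatorname{co}S$, and so $a(\cdot,e_q)$ vanishes there.

EXAMPLE 5.4.1. Take $k=2$ and $B=A$. Then $\operatorname{co}B=Y$, and all $n=m$ strategies are needed in Theorem C. So the bound is sharp for every $n\ge3$; for $n=2$, matching pennies shows the same. Here $Y$ is a graph. Thus, in contrast to [4], the dimension of $Y$ gives no bound.

EXAMPLE 5.4.2. Take $k=m$ and $B=\{e_1,(1,\dots,1)\}$. Then $Y=\operatorname{co}B$ is generated by two points. Yet any $m-1$ of the $m$ closed convex sets $Y_0(e_p)$ have a common point, while all of them have none. Also, $(1,\dots,1)$ lies in $\operatorname{co}A$ but not in the hull of a proper subset of $A$. So Theorem C cannot be obtained from a Helly theorem in $Y$ or a Carathéodory theorem in $X$.

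Moreover, $a_*(\operatorname{co}S,Y)=0$ for every nonvoid proper $S\subset A$. Hence $B$ cannot be replaced by $\operatorname{co}B$ on the left side of Theorem C, and quasiconcavity in $y$ cannot be omitted from Corollary 5.3.

QUESTION 5.5. Outside the settings of Corollaries 5.2 and 5.3, the only bound we have proved for infinite $A$ is that of Proposition 3.3. Can $2^{n-1}$ be replaced by $n$ there as well?

## References

[1] H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen, Combinatorics of lopsided sets, *European J. Combin.*, **27** (2006), 669–689.

[2] I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.*, **40** (1982), 141–152.

[3] A. Björner, Topological methods, in *Handbook of Combinatorics*, Elsevier (Amsterdam, 1995), 1819–1872.

[4] H. F. Bohnenblust, S. Karlin and L. S. Shapley, Games with continuous, convex pay-off, *Ann. of Math. Studies*, **24** (1950), 181–192.

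[5] M. Cho, A. F. Holmsen, A. Jung and H. Liu, Strong invariants and Tverberg numbers in convexity spaces, arXiv:2607.29403.

[6] G. H. Greco and C. D. Horvath, A topological minimax theorem, *J. Optim. Theory Appl.*, **113** (2002), 513–536.

[7] A. Hatcher, *Algebraic Topology*, Cambridge University Press (Cambridge, 2002).

[8] A. F. Holmsen, The intersection of a matroid and an oriented matroid, *Adv. Math.*, **290** (2016), 1–14.

[9] C. D. Horvath, Contractibility and generalized convexity, *J. Math. Anal. Appl.*, **156** (1991), 341–357.

[10] S. Ivanov, On Helly's theorem in geodesic spaces, arXiv:1401.6654.

[11] I. Joó, On some convexities, *Acta Math. Hung.*, **54** (1989), 163–172.

[12] G. Kalai and R. Meshulam, A topological colorful Helly theorem, *Adv. Math.*, **191** (2005), 305–311.

[13] I. Kaplansky, A contribution to von Neumann's theory of games, *Ann. of Math.*, **46** (1945), 474–479.

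[14] J. Kindler and R. Trost, Minimax theorems for interval spaces, *Acta Math. Hung.*, **54** (1989), 39–49.

[15] H. König, A general minimax theorem based on connectedness, *Arch. Math.*, **59** (1992), 55–64.

[16] J. Lawrence, Lopsided sets and orthant-intersection by convex sets, *Pacific J. Math.*, **104** (1983), 155–173.

[17] D. McGinnis, Matroid colorings of KKM covers, arXiv:2409.03026.

[18] L. S. Shapley and R. N. Snow, Basic solutions of discrete games, *Ann. of Math. Studies*, **24** (1950), 27–35.

[19] S. Simons, A flexible minimax theorem, *Acta Math. Hungar.*, **63** (1994), 119–132.

[20] P. Soberón, KKM theorems and discrete geometry beyond matroids, arXiv:2606.16832.

[21] L. L. Stachó, Minimax theorems beyond topological vector spaces, *Acta Sci. Math.*, **42** (1980), 157–164.

[22] H. Tuy, On a general minimax theorem, *Soviet Math. Dokl.*, **15** (1974), 1689–1693.

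[23] Wu Wen-Tsün, A remark on the fundamental theorem in the theory of games, *Sci. Rec., New Ser.*, **3** (1959), 229–233.

[24] P. Zhang, J. Zhang and S. Sra, Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm, arXiv:2202.06950.
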